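# Low-rank Tensor Estimation under Rank-r Isometry: Sharp Thresholds for Identifiability and Gauss-Newton Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating an order-$d$ tensor of Tucker rank $r$ usually assume restricted isometry at rank $2r$ or $3r$. We ask what follows from isometry at the rank $r$ of the target. For matrices, a rank-$r$ constant below $1/3$ guarantees recovery, and $1/3$ is sharp. For tensors, this single threshold splits in two. The threshold for identifiability is exponentially small in the order: as $r\to\infty$, it converges to exactly $1/(2^d+1)$ for every $d\ge13$, and it is within a factor of three of this value for every $d\ge3$. The threshold for local quadratic convergence of the Riemannian Gauss-Newton method is much larger and lies between $1/(4d-1)$ and $1/(2d+1)$. We also prove a sharp inequality between the isometry constants at different ranks. Finally, in both the Tucker and tensor-train formats, isometry at rank $tr$ with any fixed $t<2$ guarantees identifiability only if its constant is exponentially small.

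## 1. Introduction

Low-rank tensors are a standard model for multiway data in imaging, statistics and scientific computing. A basic task is to estimate such a tensor from linear measurements
$$
y=\mathscr A(\mathcal X^*)+\varepsilon. \tag{1}
$$
Here $\mathscr A:\mathbb R^{p_1\times\cdots\times p_d}\to\mathbb R^n$ is known, $\varepsilon$ is noise, and $\mathcal X^*$ has Tucker rank $(r,\dots,r)$.

The usual assumption on $\mathscr A$ is the tensor restricted isometry property (TRIP). Its constant at rank $\mathbf s=(s_1,\dots,s_d)$ is
$$
R_{\mathbf s}=\sup\Big\{\big|\|\mathscr A(\mathcal Z)\|^2-1\big|:\ \|\mathcal Z\|=1,\ \mathrm{Tucrank}(\mathcal Z)\le\mathbf s\Big\}.
$$
We write $R_s$ when $\mathbf s=(s,\dots,s)$. Luo and Zhang (2023) showed that if $R_{3r}<1$, the Riemannian Gauss-Newton method (RGN) converges locally at a quadratic rate, up to the statistical error.

The condition $R_{3r}<1$ concerns tensors whose cores are $3^d$ times as large as that of $\mathcal X^*$. This leads to our question:

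*If $\mathscr A$ nearly preserves the norms of the tensors in the model, is the model identifiable, and does RGN converge?*

For $r\le s\le2r$, we define two thresholds, each as an infimum over all dimensions and all operators.

- $\delta_{\rm glob}(d,r,s)$ is the infimum of $R_s$ over operators that are not injective on tensors of rank at most $r$.
- $\delta_{\rm loc}(d,r,s)$ is the infimum of $R_s$ over operators that are not injective on some tangent space of the rank-$r$ manifold. These are the operators for which an RGN step can be singular.

Every matrix of rank at most $2r$ is both a difference of two matrices of rank at most $r$ and a tangent vector. Hence the thresholds coincide when $d=2$. For $s=r\ge2$ they equal $1/3$ (Cai and Zhang, 2013).

### 1.1 Our Contributions

Our main result is the tensor counterpart of the constant $1/3$:
$$
\lim_{r\to\infty}\delta_{\rm glob}(d,r,r)=\frac1{2^d+1}\qquad\text{for every }d\ge13.
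$$
For $3\le d\le12$, we determine the threshold within a factor of three. Parameter counting does not predict this exponential decay, since a pair of rank-$r$ tensors has only twice as many parameters as one.

Next, we show that RGN needs much less. For even $r$, the condition $R_r<1/(4d-1)$ gives local quadratic convergence, with no assumption at any higher rank. This condition cannot be relaxed by more than a factor of two.

We also treat the ranks between $r$ and $2r$, compare the isometry constants at any two ranks, and extend the exponential threshold to tensor trains. Table 1 summarizes the Tucker results.

| | $d=2$, $s=r$ (known) | $d\ge3$, $s=r$ | $s=tr$, $1<t<2$, $d\to\infty$ |
|---|---|---|---|
| $\delta_{\rm glob}$ | $1/3$ | $1/(2^d+1)$ if $d\ge13$; within a factor of 3 otherwise | $(t/2)^{d+o(d)}$ |
| $\delta_{\rm loc}$ | $1/3$ | between $1/(4d-1)$ and $1/(2d+1)$ | $(t-1)/(3-t)$ |

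*Table 1: Isometry thresholds. The limit $r\to\infty$ is taken first, with $r$ and $s$ even.*

### 1.2 Related Literature

First, sharp isometry conditions are well understood for sparse vectors and low-rank matrices. Cai and Zhang (2013) proved the bound $1/3$. The sharp bounds at rank $tr$ are due to Cai and Zhang (2014) and Zhang and Li (2018), and R. Y. Zhang (2026) studies them for the rank-restricted matrix LASSO. We use three ideas from this literature. Lemma 2(b) is a randomized form of the square root lifting inequality of Cai, Wang and Xu (2010). Theorem 1 extends a comparison of isometry constants in Cai and Zhang (2013). The operator in Theorem 5 is a rescaled projection, as in their counterexample.

Second, TRIP was developed by Rauhut, Schneider and Stojanac (2017). It underlies the analyses of Riemannian methods by Cai, Miao, Wang and Xian (2020) and Luo and Zhang (2023). These works assume isometry above the rank of the target, as does the recent uniqueness result of Shao (2026) for quantized tensor trains. To our knowledge, neither threshold has been studied for $d\ge3$ and $s<2r$.

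Finally, two of our tools have analogues in quantum information. Random rank reduction resembles the signed decompositions used to measure entanglement (Vidal and Tarrach, 1999) and to cut quantum circuits (Peng et al., 2020). Our non-identifiable operators are higher-rank analogues of witnesses for GHZ coherence, which is exponentially small in product states (see Gühne and Seevinck, 2010).

### 1.3 Organization of the Paper

Section 2 introduces the geometric and probabilistic tools. Section 3 states the main results, and Section 4 gives implications for tensor regression and tensor trains. Section 5 discusses open points. The proofs are in Appendices A and B.

### 1.4 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors and for the operator norm of linear maps. The mode-$k$ product is $\times_k$, and $C$ denotes an absolute constant.

A tensor has Tucker rank at most $\mathbf s$ exactly when it lies in a *product subspace* $V_1\otimes\cdots\otimes V_d$ with $\dim V_k\le s_k$. We call $V_k$ a mode-$k$ subspace of the tensor. A *product projection* is the orthogonal projection $P_1\otimes\cdots\otimes P_d$ onto a product subspace.

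Let $\mathscr M=\mathscr A^*\mathscr A-I$. Then $R_{\mathbf s}$ is the largest norm of a compression of $\mathscr M$ to a product subspace with dimensions at most $\mathbf s$. In particular, if $\mathcal Y$ and $\mathcal Y'$ lie in one such subspace, then
$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|\le R_{\mathbf s}\|\mathcal Y\|\|\mathcal Y'\|. \tag{2}
$$

Let $\underline\lambda$ be the least $r$th singular value among the $d$ matricizations of $\mathcal X^*$. The noise level is
$$
\xi=\sup\{\langle\mathscr A^*(\varepsilon),\mathcal Y\rangle:\|\mathcal Y\|=1,\ \mathrm{Tucrank}(\mathcal Y)\le(r,\dots,r)\}.
$$

We assume $d\ge3$ and $r\ge2$ throughout. Rank one is degenerate even for matrices: complex multiplication $\mathbb R^2\otimes\mathbb R^2\to\mathbb R^2$ has $R_1=0$ but identifies $e_1\otimes e_1$ with $-e_2\otimes e_2$.

## 2. Geometry and Random Rank Reduction

### 2.1 Secants, Tangent Vectors and RGN

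Let $\mathbb M_r$ be the manifold of tensors of Tucker rank $(r,\dots,r)$, and let $T_{\mathcal X}$ be its tangent space at $\mathcal X$. One step of RGN is
$$
\mathcal Z^{j+1}=\arg\min_{\mathcal Z\in T_{\mathcal X^j}}\|y-\mathscr A(\mathcal Z)\|,\qquad \mathcal X^{j+1}=\mathcal H_r(\mathcal Z^{j+1}), \tag{3}
$$
where $\mathcal H_r$ is the truncated or sequentially truncated higher-order SVD. The tensors that arise in its analysis split into a few orthogonal pieces of rank at most $r$.

**Lemma 1 (Orthogonal Decompositions).** *In each case below, the pieces are mutually orthogonal and have mode subspaces of dimension at most $r$.*

*(a) A difference of two tensors of rank at most $r$ equals $\mathcal Y_1+\dots+\mathcal Y_{d+1}$. For $j<k$, the pieces $\mathcal Y_j$ and $\mathcal Y_k$ have common subspaces outside the modes $j,\dots,\min(k,d)$.*

*(b) If $\mathcal X\in\mathbb M_r$ has mode subspaces $U_k$, every element of $T_{\mathcal X}$ equals $\mathcal Y_0+\dots+\mathcal Y_d$. Here $\mathcal Y_0\in\bigotimes_jU_j$. For $k\ge1$, the piece $\mathcal Y_k$ has subspace $U_j$ in each mode $j\ne k$ and a subspace $V_k\perp U_k$ in mode $k$.*

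*(c) For $\mathcal X,\mathcal X^*\in\mathbb M_r$, the tensor $\mathcal X^*-P_{T_{\mathcal X}}\mathcal X^*$ is a sum of $d(d+1)/2$ pieces.*

### 2.2 Unbiased Pairs

Isometry at rank $r$ controls each piece, but it does not directly control the cross terms. We handle a cross term by replacing its two tensors with random tensors that lie in a common small product subspace.

**Definition 1 (Unbiased Pair).** *Random linear maps $(L,L')$, defined on subspaces $(V,V')$ of a Euclidean space, form an unbiased pair if*
$$
\mathbb E\,Lv=v,\qquad\mathbb E\,L'v'=v',\qquad\mathbb E\,(Lv)(L'v')^\top=vv'^\top
$$
*for all $v\in V$ and $v'\in V'$. The size of the pair is $\dim(LV+L'V')$.*

Direct sums and tensor products of independent unbiased pairs are again unbiased pairs. Take one pair in each mode, independently, and let $L=\bigotimes_kL_k$ and $L'=\bigotimes_kL_k'$. If the sizes are at most $s_k$, then (2) and the Cauchy–Schwarz inequality give
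$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|
=|\mathbb E\langle L\mathcal Y,\mathscr ML'\mathcal Y'\rangle|
\le R_{\mathbf s}\big(\mathbb E\|L\mathcal Y\|^2\,\mathbb E\|L'\mathcal Y'\|^2\big)^{1/2}. \tag{4}
$$

A pair has *cost* $w$ if $\mathbb EL^\top L=wI$ on $V$ and $\mathbb EL'^\top L'=wI$ on $V'$. Costs multiply across modes.

**Lemma 2 (Two Basic Pairs).**

*(a) If $\dim V=m$ and $2\le\ell\le m$, there is an unbiased pair on $(V,V)$, with values in $V$, of size at most $\ell$ and cost $2m/\ell-1$.*

*(b) If $\dim V=\dim V'=r$ and $1\le\ell\le r$, there is an unbiased pair on $(V,V')$ of size at most $2\ell$ and cost $r/\ell$.*

Suppose $\mathcal Y$ and $\mathcal Y'$ have $r$-dimensional mode subspaces that agree outside a set $J$ of modes. Use Lemma 2(b) on $J$ and the identity elsewhere. For even $s\in[r,2r]$, this gives
$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|\le(2r/s)^{|J|}R_s\|\mathcal Y\|\|\mathcal Y'\|. \tag{5}
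$$
Two pieces of a tangent vector differ in at most two modes, whereas two pieces of a secant can differ in all $d$. This is the source of the gap between the two thresholds.

## 3. Theoretical Analysis

### 3.1 Comparison of Isometry Constants

**Theorem 1 (Change of Rank).** *If $2\le r_k\le s_k$ for all $k$, then every linear map satisfies*
$$
R_{\mathbf s}\le R_{\mathbf r}\prod_{k=1}^d\Big(\frac{2s_k}{r_k}-1\Big).
$$
*If $r_d=s_d=\prod_{k<d}s_k$, equality holds for an operator with $R_{\mathbf s}=1$.*

Thus $R_{\mathbf r}<5^{-d}$ implies $3\mathbf r$-TRIP. The base $5$ cannot be improved for general rank tuples, since the equality case gives an operator with $R_{\mathbf r}=5^{1-d}$ that fails $3\mathbf r$-TRIP.

### 3.2 The Identifiability Threshold

**Theorem 2 (Global Recovery).** *Let $r\le s\le2r$. For every difference $\mathcal Z$ of two tensors of rank at most $r$,*
$$
\big|\|\mathscr A(\mathcal Z)\|^2-\|\mathcal Z\|^2\big|\le KR_s\|\mathcal Z\|^2,
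$$
*where one may take*

*(a) $K=(d+1)(2r/s)^d$ if $s$ is even;*

*(b) $K=3\cdot2^d$ if $s=r$ is even, improved to $K=17$ when $d=3$;*

*(c) $K=(1+4/\sqrt r)^d(2^d+1)$ if $s=r$ and $d\ge13$.*

*If $KR_s<1$, every least squares estimator $\widehat{\mathcal X}$ over tensors of rank at most $r$ satisfies*
$$
\|\widehat{\mathcal X}-\mathcal X^*\|\le\frac{2\sqrt{d+1}}{1-KR_s}\,\xi.
$$

For two orthogonal tensors, the constant $2^d+1$ follows directly from (5) when $r$ is even. The difficulty in part (c) is that the tensors may nearly cancel in some directions and be orthogonal in others.

**Theorem 3 (Non-identifiable Operators).** *Let $p_1=\dots=p_d=2r$. For each bound below, there are orthogonal unit tensors $\mathcal X,\mathcal X'\in\mathbb M_r$ and an operator with $\mathscr A(\mathcal X)=\mathscr A(\mathcal X')$ that satisfies the bound.*

*(a) $R_r\le\dfrac1{2^d+1}+o(1)$ as $r\to\infty$ with $d$ fixed.*

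*(b) $R_s\le\Big(\dfrac s{2r}\Big)^d+C\big(d^2r^{2-d}\log r\big)^{1/4}$ for all $r\le s\le2r$.*

Theorems 2 and 3 together determine the threshold.

**Corollary 1 (Sharp Isometry Bound).** *For $d\ge13$, we have $\delta_{\rm glob}(d,r,r)\to1/(2^d+1)$ as $r\to\infty$. For every $d\ge3$ and even $r\to\infty$,*
$$
\frac1{3\cdot2^d}\le\delta_{\rm glob}(d,r,r)\le\frac1{2^d+1}+o(1).
$$

**Remark 1 (The Role of Rank $2r$).** Any constant $R_{2r}<1$ implies identifiability. By Theorem 3(b), the threshold decays exponentially in $d$ for every fixed $r\ge2$ and $r\le s<2r$, including $s=2r-1$. So $2r$ is the smallest rank at which an isometry condition for identifiability can be independent of the order.

### 3.3 Convergence of RGN and Optimality of the Condition

**Theorem 4 (RGN below Rank $2r$).** *Let $K_T=4d-1$ if $s=r$ is even, and let $K_T=(3r-s)/(s-r)$ if $r+2\le s\le2r$. Put $\rho=K_TR_s$. Every tangent vector $\mathcal Z$ of $\mathbb M_r$ satisfies*
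$$
\big|\|\mathscr A(\mathcal Z)\|^2-\|\mathcal Z\|^2\big|\le\rho\|\mathcal Z\|^2. \tag{6}
$$
*Suppose $\rho<1$, and define*
$$
\alpha=\frac{d(d+2)(\sqrt d+1)}{\underline\lambda\sqrt{1-\rho}},\qquad
\beta=\frac{(\sqrt d+1)\sqrt{d+1}}{1-\rho}\,\xi,\qquad e_j=\|\mathcal X^j-\mathcal X^*\|.
$$
*If $\mathcal X^0\in\mathbb M_r$, $\alpha e_0\le1/4$ and $\alpha\beta\le1/8$, then the iterates (3) are well defined and*
$$
e_{j+1}\le\alpha e_j^2+\beta,\qquad e_j\le\max\{2^{1-2^j}e_0,\ 2\beta\}.
$$

**Theorem 5 (Local Lower Bound).** *Fix $d$, and let $r\to\infty$ with $r\le s\le 2r$ and $s/r\to t$. There are $\mathcal X^*\in\mathbb M_r$ and an operator with*
$$
R_s\le\frac{1+d(t-1)}{1+d(3-t)}+o(1)
$$
*that annihilates a nonzero element of $T_{\mathcal X^*}$. For this operator, no estimator has error $O(\xi)$ uniformly over a neighborhood of $\mathcal X^*$ in $\mathbb M_r$.*

At $t=1$ this bound is $1/(2d+1)$. For $t>1$ it tends to $(t-1)/(3-t)$ as $d\to\infty$, which matches Theorem 4.

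**Remark 2 (Fast Convergence without Identifiability).** For $d\ge4$, we have $1/(2^d+1)<1/(4d-1)$. So for large even $r$, the operator of Theorem 3(a) satisfies the hypothesis of Theorem 4. Without noise, RGN then converges locally and quadratically to every target in $\mathbb M_r$, although two orthogonal targets produce the same data.

## 4. Implications for Tensor Regression and Tensor Trains

### 4.1 Tensor Regression

Suppose $p_k=p\ge3r$ and the design has i.i.d. $N(0,1/n)$ entries. By Rauhut et al. (2017, Theorem 2), $R_r\le\delta$ with probability at least $1-\eta$ once
$$
n\ge C\delta^{-2}\max\{(r^d+dpr)\log d,\ \log(1/\eta)\}.
$$
Take $\delta=1/(8d)$ and $r$ even. Theorem 4 then applies with $\rho\le1/2$ at a sample size of order $d^2(r^d+dpr)\log d$.

By comparison, $R_{3r}<1$ forces $n\ge3^dr^d$ for every design, because $\mathscr A$ must be injective on a subspace of that dimension. Since Theorem 4 is deterministic, it converts a rank-$r$ isometry bound for any design into a local guarantee for RGN.

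### 4.2 Tensor Trains

High orders are most common in the tensor-train (TT) format. A tensor has TT rank at most $s$ if its unfolding at each cut $(1,\dots,k\mid k+1,\dots,d)$ has rank at most $s$. Let $R_s^{\rm TT}$ and $\delta^{\rm TT}_{\rm glob}$ be the corresponding constant and threshold. Doubling the TT rank only multiplies the number of parameters by about four, yet the threshold is again exponential.

**Theorem 6 (Tensor-Train Threshold).** *For even $s\in[r,2r]$,*
$$
\frac1d\Big(\frac s{2r}\Big)^{d-1}\le\delta^{\rm TT}_{\rm glob}(d,r,s)\le2\Big(\frac s{2r}\Big)^{d-1}.
$$

## 5. Conclusion and Discussions

Isometry at the rank of the target suffices for RGN when its constant is of order $1/d$. Identifiability requires a constant of order $2^{-d}$.

Several points remain open. First, we have not determined the exact global constant for $3\le d\le12$. For $d=3$ and large even $r$, our bounds place it between $1/17$ and $1/9$. Second, the local threshold at $s=r$ is determined only within a factor of two. Finally, the target in Theorem 5 is very ill-conditioned, and we do not know whether a bounded condition number allows a larger local threshold.

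## Appendix A. Proofs

### A.1 Proof of Lemma 1

We sort components by the first mode in which they leave a given subspace, as in the proof of Lemma 9 of Luo and Zhang (2023).

(a) Let $\mathcal X$ and $\mathcal X'$ have $r$-dimensional mode subspaces $U_k$ and $U_k'$, and let $P_k$ project onto $U'_k$. Set
$$
\mathcal Y_k=\mathcal X\times_{j<k}P_j\times_kP_k^\perp\quad(k\le d),\qquad
\mathcal Y_{d+1}=\mathcal X\times_{j\le d}P_j-\mathcal X'.
$$
These pieces are orthogonal and sum to $\mathcal X-\mathcal X'$. In mode $j$, the piece $\mathcal Y_k$ has subspace $U_j'$ if $j<k$, subspace $P_k^\perp U_k$ if $j=k$, and subspace $U_j$ if $j>k$.

(b) This is the standard description of the tangent space (Koch and Lubich, 2010; Luo and Zhang, 2023, Lemma 1).

(c) Now let $P_k$ project onto the mode subspace $U_k$ of $\mathcal X$, and let $U_k^*$ be the mode subspace of $\mathcal X^*$. Sorting by the first two modes outside the $U_k$ gives
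$$
\mathcal X^*=\mathcal X^*\times_jP_j+\sum_k\mathcal X^*\times_{j\ne k}P_j\times_kP_k^\perp+\sum_{k<l}\mathcal X^*\times_{j<l,\,j\ne k}P_j\times_kP_k^\perp\times_lP_l^\perp .
$$
The tangent projection keeps the first term and annihilates the last sum. It acts on the $k$th term of the middle sum by projecting the rows of its mode-$k$ matricization onto a subspace of $\bigotimes_{j\ne k}U_j$. The residual of that term therefore has subspace $P_k^\perp U_k^*$ in mode $k$ and $U_j$ in the other modes. This leaves $d+\binom d2$ orthogonal pieces of rank at most $r$. ∎

### A.2 Proof of Lemma 2

(a) Let $a=m/\ell$. Choose a uniformly random $\ell$-subset $S$ of $\{1,\dots,m\}$. Choose $\sigma\in\mathbb R^S$ uniformly subject to $\sum\sigma_i=0$ and $\sum\sigma_i^2=\ell$. Given $S$, we have $\mathbb E\sigma_i=0$, $\mathbb E\sigma_i^2=1$, and $\mathbb E\sigma_i\sigma_j=-1/(\ell-1)$ for $i\ne j$.

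In an orthonormal basis of $V$, let $L$ and $L'$ be diagonal. Their entries vanish off $S$, and on $S$ they are
$$
x_i=a+\sqrt{a(a-1)}\,\sigma_i,\qquad x_i'=a-\sqrt{a(a-1)}\,\sigma_i .
$$
Then $\mathbb Ex_i=\mathbb Ex_i'=\mathbb Ex_ix_i'=1$ and $\mathbb Ex_i^2=\mathbb Ex_i'^2=2a-1$. For $i\ne j$,
$$
\mathbb Ex_ix_j'=\frac{\ell-1}{a(m-1)}\Big(a^2+\frac{a(a-1)}{\ell-1}\Big)=\frac{a\ell-1}{m-1}=1 .
$$

(b) Let $L$ be $r/\ell$ times the projection onto a uniformly random set of $\ell$ vectors from an orthonormal basis of $V$. Define $L'$ in the same way on $V'$, independently of $L$. ∎

### A.3 Proof of Theorem 1

Let $\mathcal Z\in\bigotimes V_k$ with $\dim V_k\le s_k$. In mode $k$, use Lemma 2(a) with $\ell=r_k$, or the identity if $\dim V_k\le r_k$. Applying (4) with $\mathcal Y=\mathcal Y'=\mathcal Z$ gives the inequality.

For equality, take $p_k=s_k$ and identify the last mode with $\bigotimes_{k<d}\mathbb R^{s_k}$. The tensor space becomes $\bigotimes_{k<d}(\mathbb R^{s_k}\otimes\mathbb R^{s_k})$. Define
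$$
\phi_k=s_k^{-1/2}\sum_ie_i\otimes e_i,\qquad\delta_k=(2s_k/r_k-1)^{-1},\qquad M_k=(1+\delta_k)\phi_k\phi_k^\top-\delta_kI .
$$
The operator $\mathscr M=-\bigotimes_{k<d}M_k$ has norm one. Hence $\mathscr A=(I+\mathscr M)^{1/2}$ is well defined and has $R_{\mathbf s}=1$.

If $\dim V_k=r_k$, the compression of $M_k$ to $V_k\otimes\mathbb R^{s_k}$ has eigenvalues $-\delta_k$ and $(1+\delta_k)r_k/s_k-\delta_k=\delta_k$. Thus $R_{\mathbf r}=\prod_{k<d}\delta_k$. ∎

### A.4 Proof of Theorem 2

**Parts (a) and (b).** By Lemma 1(a) and (5), we may take $K=\|B\|$. Here $B$ is the symmetric $(d+1)\times(d+1)$ matrix with $B_{jj}=1$ and
$$
B_{jk}=(2r/s)^{\min(k,d)-j+1}\qquad(j<k).
$$
Every entry is at most $(2r/s)^d$, which gives (a).

For $s=r$, row $j\le d$ has sum $2^{j+1}+3\cdot2^{d-j+1}-7$, and the last row has sum $2^{d+1}-1$. All these sums are below $3\cdot2^d$. For $d=3$, the positive vector $v=(10,7,8,8)^\top$ satisfies $Bv=(166,111,132,132)^\top\le17v$, so $\|B\|\le17$.

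**The error bound.** Put $\mathcal Z=\widehat{\mathcal X}-\mathcal X^*$. Optimality of $\widehat{\mathcal X}$ and Lemma 1(a) give
$$
(1-KR_s)\|\mathcal Z\|^2\le\|\mathscr A(\mathcal Z)\|^2\le2\langle\mathscr A^*(\varepsilon),\mathcal Z\rangle\le2\sqrt{d+1}\,\xi\|\mathcal Z\|.
$$

#### A.4.1 Key Lemma

For part (c), we need a version of (4) in which the size is controlled only on average.

**Lemma 3 (Pairs of Average Size One).** *In each mode $k$, let $\Pi_{k,1},\dots,\Pi_{k,r}$ be mutually orthogonal subspaces of dimension at most two. Let $(L_{k,i},L'_{k,i})$ be independent unbiased pairs on subspaces $(V_{k,i},V'_{k,i})$ of $\Pi_{k,i}$. Suppose each pair takes values in $\Pi_{k,i}$ and has expected size at most one.*

*For $\iota\in\{1,\dots,r\}^d$, let $\mathcal Y_\iota\in\bigotimes_kV_{k,\iota_k}$ and $L_\iota=\bigotimes_kL_{k,\iota_k}$, and define $\mathcal Y'_\iota$ and $L'_\iota$ likewise. Then $\mathcal Y=\sum_\iota\mathcal Y_\iota$ and $\mathcal Y'=\sum_\iota\mathcal Y'_\iota$ satisfy*
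$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|\le\Big(1+\frac4{\sqrt r}\Big)^d\frac{R_r}2\sum_\iota\Big(\mathbb E\|L_\iota\mathcal Y_\iota\|^2+\mathbb E\|L'_\iota\mathcal Y'_\iota\|^2\Big).
$$

**Proof.** Let $n_{k,i}\in\{0,1,2\}$ be the sizes. The direct sum of the pairs in mode $k$ is unbiased and has size $N_k=\sum_in_{k,i}$. Apply (2) and Theorem 1 to each realization. Since distinct blocks $\iota$ remain orthogonal,
$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|\le\frac{R_r}2\sum_\iota\mathbb E\Big[\big(\|L_\iota\mathcal Y_\iota\|^2+\|L'_\iota\mathcal Y'_\iota\|^2\big)\prod_k\Big(1+\frac{2(N_k-r)_+}r\Big)\Big].
$$
For a fixed $\iota$,
$$
(N_k-r)_+\le1+\Big(\sum_{i\ne\iota_k}(n_{k,i}-1)\Big)_+ .
$$
The right sides are independent across $k$ and independent of $(L_\iota,L'_\iota)$. Each has mean at most $1+\sqrt r$, because its summands have nonpositive mean and variance at most one. Finally, $2(1+\sqrt r)/r\le4/\sqrt r$. ∎

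#### A.4.2 Proof of Part (c)

**Step 1: principal planes.** Write $\mathcal Z=\mathcal X-\mathcal X'$, with $r$-dimensional mode subspaces $U_k$ and $U'_k$. Choose orthonormal bases $(u_{k,i})_i$ and $(u'_{k,i})_i$ of principal vectors. Thus $\langle u_{k,i},u'_{k,i}\rangle=c_{k,i}\in[0,1]$, and $\langle u_{k,i},u'_{k,j}\rangle=0$ for $i\ne j$.

In each mode, the planes $\Pi_{k,i}=\mathrm{span}(u_{k,i},u'_{k,i})$ are mutually orthogonal. Hence $\mathcal Z$ is the orthogonal sum of the blocks
$$
\mathcal Z_\iota=S_\iota u_\iota-S'_\iota u'_\iota,\qquad u_\iota=\bigotimes_ku_{k,\iota_k},\quad u'_\iota=\bigotimes_ku'_{k,\iota_k},
$$
where $S_\iota$ and $S_\iota'$ are the core entries of $\mathcal X$ and $\mathcal X'$.

Let $c_0=85/86$. Call a plane *near* if its cosine exceeds $c_0$, and *far* otherwise. Call a block near if all its $d$ planes are near, and far otherwise. We split $\mathcal Z=\mathcal Y+\mathcal Y'$ by setting
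$$
(\mathcal Y_\iota,\mathcal Y'_\iota)=\begin{cases}(\mathcal Z_\iota/2,\ \mathcal Z_\iota/2)&\text{on near blocks},\\ (S_\iota u_\iota,\ -S'_\iota u'_\iota)&\text{on far blocks}.\end{cases}
$$

**Step 2: a pair for near planes.** Write $u=v\cos\varphi+w\sin\varphi$ and $u'=v\cos\varphi-w\sin\varphi$ with $v,w$ orthonormal. If $c=1$, omit $w$. We have $\tan^2\varphi=(1-c)/(1+c)\le1/171$.

For $q\in(0,1)$ and a uniform sign $\sigma$, let
$$
(x,x')=q^{-1}\big(1+\sigma\sqrt{1-q},\ 1-\sigma\sqrt{1-q}\big)
$$
with probability $q$, and let $(x,x')=(0,0)$ otherwise. Then $\mathbb Ex=\mathbb Ex'=\mathbb Exx'=1$ and $\mathbb Ex^2=\mathbb Ex'^2=2/q-1$.

Apply such multipliers independently to $v$ with $q=9/10$ and to $w$ with $q=1/10$. This gives an unbiased pair on the whole plane, of expected size at most one, with
$$
\mathbb EL^\top L=\mathbb EL'^\top L'=\mathrm{diag}(11/9,\,19).
$$
In particular, the images of $u$ and $u'$ have expected squared norm at most $11/9+19/171=4/3$.

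**Step 3: a pair for far planes.** Let $h=2c/3$ and let $\sigma$ be a uniform sign. Let $(Lu,L'u')$ take each of the following values with probability $1/4$:
$$
(0,0),\qquad(2u,\ hu),\qquad(hu',\ 2u'),\qquad\big(2u-h(1+\sigma)u',\ 2u'-h(1-\sigma)u\big).
$$
The expected size is at most $(0+1+1+2)/4=1$, and the means are $u$ and $u'$. Since $(1+\sigma)(1-\sigma)=0$,
$$
4\,\mathbb E(Lu)(L'u')^\top=2huu^\top+2hu'u'^\top+\big(4uu'^\top-2huu^\top-2hu'u'^\top\big)=4uu'^\top .
$$
So the pair is unbiased on $(\mathrm{span}\,u,\mathrm{span}\,u')$. Its cost is $2-hc+3h^2/4=2-c^2/3$.

**Step 4: reduction to one block.** Apply Lemma 3 to each term of
$$
\langle\mathcal Z,\mathscr M\mathcal Z\rangle=\langle\mathcal Y,\mathscr M\mathcal Y\rangle+\langle\mathcal Y',\mathscr M\mathcal Y'\rangle+2\langle\mathcal Y,\mathscr M\mathcal Y'\rangle .
$$
On near planes, use Step 2 for all three terms. On far planes, use the identity on $\mathrm{span}\,u$ for the first term, the identity on $\mathrm{span}\,u'$ for the second, and Step 3 for the third. We obtain
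$$
|\langle\mathcal Z,\mathscr M\mathcal Z\rangle|\le(1+4/\sqrt r)^dR_r\sum_\iota W_\iota .
$$
A near block has $W_\iota=\mathbb E\|L_\iota\mathcal Z_\iota\|^2$. A block with $\ell\ge1$ far planes, of cosines $c_1,\dots,c_\ell$, has
$$
W_\iota\le\Big(\frac43\Big)^{d-\ell}\Big(1+\prod_{i=1}^\ell\Big(2-\frac{c_i^2}3\Big)\Big)(S_\iota^2+S_\iota'^2). \tag{7}
$$
It remains to prove $W_\iota\le(2^d+1)\|\mathcal Z_\iota\|^2$ for every block.

**Step 5: near blocks.** Consider the basis tensor with factor $w$ in the modes of a set $J$ and factor $v$ elsewhere. Its coefficient in $\mathcal Z_\iota$ is
$$
\big(S_\iota-(-1)^{|J|}S'_\iota\big)\prod_k\cos\varphi_k\prod_{k\in J}\tan\varphi_k .
$$
In $W_\iota$, the square of this coefficient has weight $(11/9)^d\kappa^{|J|}$, where $\kappa=171/11$.

Let $f_0$ and $f_1$ be the even and odd parts of the polynomial $f(z)=\prod_k(1+z\tan^2\varphi_k)$. We have $f_0(1)\ge1$ and $f_1(1)\ge\sum_k\tan^2\varphi_k$. Therefore
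$$
f_0(\kappa)\le f(\kappa)f_0(1),\qquad f_1(\kappa)\le\kappa f(\kappa)\sum_k\tan^2\varphi_k\le\kappa f(\kappa)f_1(1).
$$
Since $f(\kappa)\le(12/11)^d$, it follows that $W_\iota\le\kappa(4/3)^d\|\mathcal Z_\iota\|^2\le2^d\|\mathcal Z_\iota\|^2$.

**Step 6: far blocks.** Let $g\in[0,c_0]$ be the geometric mean of $c_1,\dots,c_\ell$. Then
$$
\|\mathcal Z_\iota\|^2\ge(1-g^\ell)(S_\iota^2+S_\iota'^2).
$$
Two applications of the AM–GM inequality give $\prod_i(1-c_i^2/6)\le(1-g^2/6)^\ell$. By (7), it suffices to show
$$
F(\ell,g):=\Big(\frac23\Big)^{d-\ell}\Big(2^{-\ell}+\Big(1-\frac{g^2}6\Big)^\ell\Big)+(1+2^{-d})g^\ell\le1+2^{-d}.
$$
We check this in four cases, using $d\ge13$.

- If $\ell=1$, then $F\le(2/3)^{d-2}+(1+2^{-d})c_0\le1+2^{-d}$, because $(3/2)^{11}>86$.
- If $g=0$, equality holds for $\ell=d$. For $\ell<d$, we have $F\le\frac23\cdot\frac32=1$.
- If $g=c_0$, then $F$ is convex in $\ell\in[1,d]$. The endpoint $\ell=1$ is covered above. At the other endpoint, $F(d,c_0)\le2^{-d}+0.84^{13}+(1+2^{-13})c_0^{13}\le2^{-d}+0.11+0.87$.
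- If $\ell\ge2$, then $F$ is convex in $g^2$. The cases $g=0$ and $g=c_0$ therefore cover all $g$.

This completes the proof. ∎

### A.5 Proof of Theorem 3

Split $\mathbb R^{2r}=E\oplus E'$ into orthogonal $r$-dimensional subspaces. Let $\mathcal G\in E^{\otimes d}$ and $\mathcal G'\in E'^{\otimes d}$ have independent $N(0,r^{-d})$ entries. Their normalizations $\mathcal X$ and $\mathcal X'$ are orthogonal, and almost surely they belong to $\mathbb M_r$.

For a product projection $P$ with ranks at most $s$, put
$$
a_k=\frac{\mathrm{tr}(P_kP_E)}r,\qquad b_k=\frac{\mathrm{tr}(P_kP_{E'})}r,\qquad a=\prod_ka_k,\qquad b=\prod_kb_k .
$$
Then $a_k+b_k\le s/r$, so $\sqrt{ab}\le(s/(2r))^d$.

Let $\omega=(d^2r^{2-d}\log r)^{1/2}$, and suppose $\omega$ is below a small absolute constant. Apply Lemma 4 of Appendix B to $\mathcal G$, $\mathcal G'$ and $(\mathcal G+\mathcal G')/\sqrt2$. We obtain a realization for which the Gram matrix $H$ of $(P\mathcal X,P\mathcal X')$ satisfies
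$$
\|H-\mathrm{diag}(a,b)\|\le C\omega\qquad\text{for every such }P. \tag{8}
$$
Below, we treat tensors as vectors.

**Part (b).** Take $\mathscr M=\mathcal X\mathcal X'^\top+\mathcal X'\mathcal X^\top$ and $\mathscr A=(I+\mathscr M)^{1/2}$. Then $\mathscr A(\mathcal X-\mathcal X')=0$, and
$$
\|P\mathscr MP\|\le\sqrt{H_{11}H_{22}}+|H_{12}|\le\sqrt{ab}+C\sqrt\omega .
$$
If $\omega$ is not small, the claim follows from $\|\mathscr M\|=1$ after enlarging $C$.

**Part (a).** Let $N=2^d$, $\delta=1/(N+1)$ and $\gamma=\delta/(N-1)$. Take
$$
\mathscr M=\gamma I+[\mathcal X,\mathcal X']\,D\,[\mathcal X,\mathcal X']^\top,\qquad
D=\begin{pmatrix}-\delta-\gamma&1-\delta\\1-\delta&-\delta-\gamma\end{pmatrix}.
$$
On the span of $\mathcal X$ and $\mathcal X'$, the operator $I+\mathscr M$ is $1-\delta$ times the all-ones matrix. On the complement, it is $(1+\gamma)I$. So $\mathscr A=(I+\mathscr M)^{1/2}$ is well defined and annihilates $\mathcal X-\mathcal X'$.

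Each eigenvalue of the compression of $\mathscr M$ to the range of $P$ is either $\gamma\in[0,\delta]$ or an eigenvalue of $\gamma I+H^{1/2}DH^{1/2}$. Since $d\ge3$, we have $\omega\to0$ as $r\to\infty$. By (8) and uniform continuity, it suffices to show that these eigenvalues lie in $[-\delta,\delta]$ when $H=\mathrm{diag}(a,b)$. In that case the matrix is
$$
Q=\frac\delta{N-1}\begin{pmatrix}1-Na&N(N-1)\sqrt{ab}\\N(N-1)\sqrt{ab}&1-Nb\end{pmatrix}.
$$
Both $\delta I+Q$ and $\delta I-Q$ have nonnegative diagonal entries. Their determinants are nonnegative exactly when
$$
(1-a)(1-b)\ge(N-1)^2ab,\qquad(N-2+Na)(N-2+Nb)\ge(N-1)^2N^2ab. \tag{9}
$$

For the first inequality, let $x$ be the average of the $a_k$, and let $x'=1-x$. By AM–GM, $a\le x^d$ and $b\le x'^d$. The binomial theorem and the Cauchy–Schwarz inequality give
$$
(1-x^d)(1-x'^d)=\Big(\sum_{j\ge1}\tbinom djx^{d-j}x'^j\Big)\Big(\sum_{j\ge1}\tbinom djx'^{d-j}x^j\Big)\ge(N-1)^2(xx')^d .
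$$
This proves the first inequality in (9).

For the second, put $z=N\sqrt{ab}\le1$. Its left side is at least $(N-2+z)^2\ge(N-1)^2z^2$. ∎

### A.6 Proof of Theorem 4

**Isometry on tangent spaces.** Decompose $\mathcal Z$ as in Lemma 1(b). Put $z_k=\|\mathcal Y_k\|$ and $z^2=\sum_{k\ge1}z_k^2$. For even $s=r$, inequality (5) gives
$$
|\langle\mathcal Z,\mathscr M\mathcal Z\rangle|\le R_r\Big(z_0^2+4z_0\sum_{k\ge1}z_k+4\Big(\sum_{k\ge1}z_k\Big)^2-3z^2\Big)\le R_r\big(z_0^2+4\sqrt d\,z_0z+(4d-3)z^2\big).
$$
Since $4\sqrt d\,z_0z\le2dz_0^2+2z^2$, this is at most $(4d-1)R_r\|\mathcal Z\|^2$.

For $s\ge r+2$, use in mode $k$ the direct sum of the identity on $U_k$ and the pair of Lemma 2(a) on $V_k$ with $\ell=s-r$. If $\dim V_k\le s-r$, use the identity on $V_k$ as well. The size is at most $s$. The pieces stay orthogonal, and each is altered in at most one mode, at cost at most $2r/(s-r)-1=K_T$. Now (4) gives (6).

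**Convergence.** Let $T=T_{\mathcal X^j}$ and $\mathcal N=\mathcal X^*-P_T\mathcal X^*$. We use two facts from Luo and Zhang (2023):

- $\|\mathcal N\|\le de_j^2/\underline\lambda$ (their Lemma 9);
- $\|\mathcal H_r(\mathcal Z)-\mathcal Z\|\le\sqrt d\,\|\mathcal X^*-\mathcal Z\|$ for every $\mathcal Z$ (their Proposition 2).

Let $\mathscr A_T$ be the restriction of $\mathscr A$ to $T$. By (6), its singular values are at least $\sqrt{1-\rho}$, and
$$
\mathcal Z^{j+1}-\mathcal X^*=(\mathscr A_T^*\mathscr A_T)^{-1}\mathscr A_T^*(\mathscr A(\mathcal N)+\varepsilon)-\mathcal N .
$$
Lemma 1(c) and $R_r<1$ give $\|\mathscr A(\mathcal N)\|\le(d+1)\|\mathcal N\|$. Lemma 1(b) gives $\|\mathscr A_T^*\varepsilon\|\le\sqrt{d+1}\,\xi$. Hence
$$
e_{j+1}\le(\sqrt d+1)\Big(\frac{d+2}{\sqrt{1-\rho}}\|\mathcal N\|+\frac{\sqrt{d+1}}{1-\rho}\xi\Big)\le\alpha e_j^2+\beta .
$$

The numbers $x_j=2\alpha e_j$ satisfy $x_{j+1}\le\max(x_j^2,4\alpha\beta)$. By induction, $x_j\le\max(x_0^{2^j},4\alpha\beta)\le1/2$, which gives the stated bound. It also gives $e_j<\underline\lambda$, so every iterate lies in $\mathbb M_r$ by Weyl's inequality. ∎

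### A.7 Proof of Theorem 5

**Step 1: a tensor far from rank $s$.** Let $h=\lceil r^{3/4}\rceil$. Take the mode space to be an orthogonal sum $E_0\oplus E_1\oplus E_2$ with dimensions $h$, $r-h$ and $r-h$. The subspaces
$$
F_k=E_1^{\otimes(k-1)}\otimes E_2\otimes E_0^{\otimes(d-k)}\quad(k\le d),\qquad F_{d+1}=E_1^{\otimes d}
$$
are mutually orthogonal. Let $\mathcal Z=\sum_k\mathcal Z_k$, where the $\mathcal Z_k$ are independent isotropic Gaussian tensors in $F_k$ with $\mathbb E\|\mathcal Z_k\|^2=1/(d+1)$. The covariance $\Sigma$ of $\mathcal Z$ has norm $O(r^{-5/2})$, so the error in Lemma 4 tends to zero.

Let $P$ be a product projection with ranks at most $s$. Put $b_k=\mathrm{tr}(P_kP_{E_1})/(r-h)$ and $c_k=\mathrm{tr}(P_kP_{E_2})/(r-h)$. Then $b_k\le1$ and $c_k\le(1-b_k)+(t'-1)$, where $t'=s/(r-h)\to t$. Therefore
$$
(d+1)\,\mathrm{tr}(P\Sigma)\le\sum_{k\le d}c_k\prod_{j<k}b_j+\prod_{j\le d}b_j\le1+d(t'-1),
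$$
because the terms containing $1-b_k$ telescope. By Lemma 4, we can fix a realization with
$$
\sup_P\frac{\|P\mathcal Z\|^2}{\|\mathcal Z\|^2}\le\frac{1+d(t-1)}{d+1}+o(1). \tag{10}
$$

**Step 2: $\mathcal Z$ is a limit of tangent vectors.** Let $B$ map $E_1$ isometrically onto $E_2$ and vanish on $E_0\oplus E_2$. For $\eta>0$, set
$$
\mathcal X_\eta=\sum_{k\le d}\eta^k\,\mathcal Z_k\times_kB^\top+\mathcal E_\eta\in(E_0\oplus E_1)^{\otimes d}.
$$
Here $\mathcal E_\eta$ has norm at most $\eta^{d+1}$ and is chosen so that $\mathcal X_\eta\in\mathbb M_r$. This is possible because tensors of full Tucker rank are dense in $(E_0\oplus E_1)^{\otimes d}$.

The tensor $\mathcal X_\eta\times_kB$ is the velocity of the curve $\mathcal X_\eta\times_k(I+\tau B)$ at $\tau=0$, so it is tangent at $\mathcal X_\eta$. Multiplication by $B$ in mode $k$ annihilates the terms of index below $k$. Hence
$$
\eta^{-k}\mathcal X_\eta\times_kB=\mathcal Z_k+O(\eta).
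$$
The tensor $\mathcal Z_{d+1}$ is also tangent, since it lies in $(E_0\oplus E_1)^{\otimes d}$. So for small $\eta$, there is a unit tangent vector $\mathcal W$ at $\mathcal X^*=\mathcal X_\eta$ such that $\mu=\sup_P\|P\mathcal W\|^2$ obeys the bound in (10).

**Step 3: the operator.** Let $\delta=\mu/(2-\mu)$ and $\mathscr A=\sqrt{1+\delta}\,(I-\mathcal W\mathcal W^\top)$. Then $\mathscr A(\mathcal W)=0$. Since $(1+\delta)(1-\mu)=1-\delta$, we have $R_s\le\delta$, which is the claimed bound.

Finally, let $\mathcal X(\tau)$ be a smooth curve in $\mathbb M_r$ through $\mathcal X^*$ with velocity $\mathcal W$. The data $y=\mathscr A(\mathcal X(\tau))$ arise from $\mathcal X(\tau)$ without noise, and from $\mathcal X^*$ with $\xi=O(\tau^2)$. The two targets are at distance $(1+o(1))\tau$. No estimator can have error $O(\xi)$ for both as $\tau\to0$. ∎

### A.8 Proof of Theorem 6

For a given tensor, let $P_k$ project onto the column space of its unfolding at cut $k$. These projections are nested: $P_k\preceq P_{k-1}\otimes I$.

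**Lower bound.** Let $\mathcal Y$ have TT rank at most $r$. At each cut in turn, keep a uniformly random set of $s/2$ of the $r$ terms in the current SVD, padding with zero terms if needed, and rescale by $2r/s$. Each step is unbiased and multiplies the expected squared norm by $2r/s$. It can be written as a linear map acting on either side of the cut, so it increases no other TT rank.

Do this independently for two tensors $\mathcal Y$ and $\mathcal Y'$. Every linear combination of the two results has TT rank at most $s$. As in (4),
$$
|\langle\mathcal Y,\mathscr M\mathcal Y'\rangle|\le(2r/s)^{d-1}R_s^{\rm TT}\|\mathcal Y\|\|\mathcal Y'\| .
$$

Now let $\mathcal X$ and $\mathcal X'$ have TT rank at most $r$. Take the $P_k$ from $\mathcal X'$, and put $Q_0=I$ and $Q_k=P_k\otimes I$. Then
$$
\mathcal X-\mathcal X'=\sum_{k<d}(Q_{k-1}-Q_k)\mathcal X+(Q_{d-1}\mathcal X-\mathcal X')
$$
is an orthogonal sum of $d$ pieces. Piece $k$ lies in the range of $Q_{k-1}$, so it has rank at most $r$ at the cuts before $k$. For $k<d$, it is obtained from $\mathcal X$ by acting on the first $k$ modes, so it also has rank at most $r$ at the remaining cuts. Hence $\mathscr A(\mathcal X)\ne\mathscr A(\mathcal X')$ for $\mathcal X\ne\mathcal X'$ whenever $d(2r/s)^{d-1}R_s^{\rm TT}<1$.

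**Upper bound.** Give each mode an orthonormal basis $e^\sigma_{i,j}$, with $\sigma\in\{0,1\}$ and $1\le i,j\le r$. Define
$$
v^\sigma_{1,j}=r^{-1/2}e^\sigma_{1,j},\qquad v^\sigma_{k,j}=r^{-1/2}\sum_iv^\sigma_{k-1,i}\otimes e^\sigma_{i,j},\qquad\mathcal X^\sigma=\sum_iv^\sigma_{d-1,i}\otimes e^\sigma_{i,1}.
$$
Then $\mathcal X^0$ and $\mathcal X^1$ are orthogonal unit tensors of TT rank $r$.

Take the $P_k$ from a unit tensor $\mathcal Z$ of TT rank at most $s$. Put $m_0^\sigma=1$ and $m_k^\sigma=\sum_j\|P_kv^\sigma_{k,j}\|^2$. The $2r$ vectors $(P_{k-1}\otimes I)v^\sigma_{k,j}$ are orthogonal, with squared norms $m^\sigma_{k-1}/r$. Since $P_k$ has rank at most $s$, we get
$$
m_k^\sigma=a_k^\sigma m^\sigma_{k-1},\qquad a_k^\sigma\ge0,\qquad a_k^0+a_k^1\le s/r .
$$
Thus
$$
|\langle\mathcal Z,\mathcal X^0\rangle\langle\mathcal Z,\mathcal X^1\rangle|\le(m^0_{d-1}m^1_{d-1})^{1/2}\le(s/(2r))^{d-1}.
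$$
The operator $\mathscr A=(I+\mathcal X^0\mathcal X^{1\top}+\mathcal X^1\mathcal X^{0\top})^{1/2}$ annihilates $\mathcal X^0-\mathcal X^1$ and has the required constant. ∎

## Appendix B. Additional Lemma

**Lemma 4 (Uniform Concentration).** *Let $\mathcal G\sim N(0,\Sigma)$ in $(\mathbb R^p)^{\otimes d}$, with $\mathrm{tr}\,\Sigma=1$ and $\|\Sigma\|\le\nu\le1$. Suppose $\omega_0=(\nu dp^2\log(3d/\nu))^{1/2}\le1$. With probability at least $0.9$, every product projection $P$ satisfies*
$$
|\langle\mathcal G,P\mathcal G\rangle-\mathrm{tr}(P\Sigma)|\le C\omega_0 .
$$

**Proof.** By a volume argument, the orthogonal projections on $\mathbb R^p$ contain a $(\nu/d)$-net in operator norm of size at most $(3d/\nu)^{p^2}$. Products of its elements form a $\nu$-net of the product projections.

For fixed $P$, the matrix $\Sigma^{1/2}P\Sigma^{1/2}$ has operator norm at most $\nu$ and squared Frobenius norm at most $\nu$. By Laurent and Massart (2000, Lemma 1), the deviation exceeds $2\sqrt{\nu x}+2\nu x$ with probability at most $2e^{-x}$. Take $x=dp^2\log(3d/\nu)+4$ and a union bound over the net.

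By Markov's inequality, $\|\mathcal G\|^2\le20$ with probability at least $0.95$. On that event, passing from the net to all $P$ adds at most $21\nu\le21\omega_0$. ∎
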